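\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{On Pairwise Independent Couplings That Are\\ Approximately Optimal for All Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing the centered third-order moment of three pairwise independent random variables is a multistochastic transport problem. Gvozdev and Kolesnikov showed that the plan on the Sierpiński tetrahedron solves it for a class of marginals defined by dyadic expansions. We determine how much of this survives for arbitrary marginals with finite variance. The Sierpiński plan always attains at least the fraction $\min_{0\le r\le1}(1+2r^3)/(1+2r)\approx0.6222$ of the maximum, with equality for certain equal Bernoulli marginals. If the marginals may differ, no plan guarantees more. If the plan may be chosen from a fixed finite family after the marginals are known, the supremum of the possible guarantees is exactly $3-3/\sqrt2\approx0.8787$, both for equal and for arbitrary marginals. For $n$ variables with possibly different marginals, any $n-1$ of which are independent, the Sierpiński plan has the best guarantee of any single plan when $n$ is odd, and the best guarantee tends to $1/3$.
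\end{abstract}

\section{Introduction}

Two random variables with given distributions have the largest covariance when they are comonotone, so one coupling serves all marginals. For three pairwise independent variables, the first mixed moment not fixed by the marginals is the third-order one. It is natural to ask which coupling comes closest to playing the same role for it.

Let $\lambda$ be the Lebesgue measure on $[0,1]$. Call a probability measure on $[0,1]^3$ a \emph{plan} if its two-dimensional marginals are $\lambda^2$. Writing each variable as a nonincreasing function $f_j$ of a uniform one, we obtain the $(3,2)$-Monge--Kantorovich problem
$$
M(f):=\sup_\pi J_\pi(f),\qquad
J_\pi(f):=\int\prod_j\bigl(f_j(x_j)-\bar f_j\bigr)\,d\pi,\qquad \bar f_j:=\int f_j\,d\lambda .
$$
The ratio $J_\pi(f)/M(f)$ is the coskewness produced by $\pi$ divided by the largest possible coskewness.

Gladkov, Kolesnikov and Zimin \cite{GKZ19,GKZ22} proved that for uniform marginals the maximum is attained by the \emph{Sierpiński plan} $\sigma$, which is concentrated on $x_1\oplus x_2\oplus x_3=0$. Here $\oplus$ is bitwise addition. Gvozdev and Kolesnikov \cite{GK} extended this to equal marginals of the form $\sum_i a_i\xi_i$, where the $\xi_i$ are independent fair bits and the positive coefficients satisfy $a_N>\sum_{i>N}a_i$. They asked for the value and the maximizers in the case of a general bounded monotone function. These papers use nondecreasing functions and the set $z=1-(x\oplus y)$. The substitution $x_j\mapsto1-x_j$ gives our convention.

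The same measures are studied in copula theory. Nelsen and Úbeda-Flores \cite{NU} found the pointwise supremum of their distribution functions and showed that it is not a distribution function. Kokol Bukovšek, Stopar and Trutschnig \cite{KST} did this in every dimension. It follows that no plan is optimal for all triples of marginals, but the size of the unavoidable loss is not determined there. Self-similar plans in any dimension are constructed in \cite{DFT}. For bounds on coskewness without an independence constraint, see \cite{BCRV}.

This leads to a quantitative form of the question in \cite{GK}.
\medskip

\noindent\textbf{Problem.} What fraction of $M(f)$ can be guaranteed for all $f$ by the Sierpiński plan, by the best single plan, and by finitely many plans?
\medskip

We answer all three questions. Put
\begin{equation}\label{eq:constants}
\kappa_n:=\min_{0\le r\le1}\frac{1+2r^n}{1+2r},\qquad \tau:=3-\frac3{\sqrt2}.
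\end{equation}
The Sierpiński plan guarantees exactly the fraction $\kappa_3\approx0.6222$, and the worst case already occurs for $f_1=f_2=f_3$. When the $f_j$ may differ, no plan guarantees more (Theorem~\ref{th:single}). The proof gives an explicit integral that determines $M(f)$ up to the factor $\kappa_3$. For $n$ variables, any $n-1$ of which are independent, the Sierpiński plan guarantees at least $\kappa_n>1/3$, and for odd $n$ this is again best possible in the same sense.

One might hope to complete the result of \cite{GK} by finding a few more plans, each responsible for its own class of functions. We show that this cannot be done even approximately. For every finite family of plans on $[0,1]^3$ there is a step function $f_1=f_2=f_3$ for which all members lose more than $12\%$ of the maximum (Theorem~\ref{th:upper}). The exact threshold is $\tau\approx0.8787$: no finite family guarantees more, and suitable finite families come arbitrarily close (Theorem~\ref{th:lower}).

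Section~\ref{sec:prelim} expresses the objective through distribution functions. Section~\ref{sec:single} treats a single plan in every dimension. Section~\ref{sec:finite} treats finite families in dimension three. There we first solve a scale-invariant problem at a vertex of the cube, which produces the constant $\tau$, and then derive the two matching bounds from it.

\section{Preliminaries}\label{sec:prelim}

Fix $n\ge3$. A \emph{plan} is a Borel probability measure on $[0,1]^n$ whose $(n-1)$-dimensional marginals all equal $\lambda^{n-1}$. Hyperplanes $x_j=\mathrm{const}$ are null for every plan, so endpoints of intervals will not matter. The Sierpiński plan $\sigma$ is the law of a random point whose vectors of $k$-th binary digits, $k\ge1$, are independent and uniform on the vectors in $\{0,1\}^n$ with even sum.

Let $\cF$ be the set of bounded, nonconstant, nonincreasing functions on $(0,1)$. For $f\in\cF^n$ define $J_\pi(f)$ and $M(f)$ as in the introduction. We will see that $M(f)>0$.

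\begin{definition}
The \emph{guarantee} of a finite nonempty family $\cL$ of plans is
$$
R(\cL):=\inf_{f\in\cF^n}\ \max_{\pi\in\cL}\frac{J_\pi(f)}{M(f)}.
$$
The same infimum over $f_1=\dots=f_n$ is denoted by $R_=(\cL)$, so that $R\le R_=$. For a single plan we write $R(\pi)$ and $R_=(\pi)$.
\end{definition}

For $a\in[0,1]^n$ put $[0,a):=\prod_j[0,a_j)$ and
$$
D_\pi(a):=\int\prod_j\bigl(\one_{\{x_j<a_j\}}-a_j\bigr)\,d\pi=\pi([0,a))-\prod_ja_j .
$$
The second equality holds because any $n-1$ coordinates are independent. Let $\hat a_j:=\min(a_j,1-a_j)$. Denote the least and the greatest of these numbers by $\hat a_{\min}$ and $\hat a_{\max}$, and their product by $v(a)$.

Call $a$ \emph{even} or \emph{odd} according to the parity of the number of coordinates $a_j>1/2$. Let $Q(a)$ be the box between $a$ and the nearest vertex of the cube: its $j$-th side is $[0,a_j)$ if $a_j\le1/2$ and $(a_j,1]$ otherwise. Its volume is $v(a)$. Replacing an indicator by its complement changes the sign of the centered indicator. Hence
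\begin{equation}\label{eq:corner}
D_\pi(a)=\begin{cases}\pi(Q(a))-v(a),&a\text{ even},\\ v(a)-\pi(Q(a)),&a\text{ odd}.\end{cases}
\end{equation}
For $a\in(0,1)^n$ define
$$
T(a):=\begin{cases}v(a)\,(1/\hat a_{\max}-1),&a\text{ even},\\ v(a),&a\text{ odd}.\end{cases}
$$
Note that $T\ge v$. For $f\in\cF^n$ let $m_f$ be the product of the finite nonzero Lebesgue--Stieltjes measures $-df_j$ on $(0,1)$, and put $H(f):=\int T\,dm_f$.

Both parts of the next proposition are known. The first is a form of Hoeffding's identity (see \cite{BF}), and the second is the bound of \cite{NU} and \cite[Proposition 3.5]{KST}. We include the short proofs.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}
\item[(i)] $J_\pi(f)=\int D_\pi\,dm_f$ for every plan $\pi$ and every $f\in\cF^n$.
\item[(ii)] $\max_\pi D_\pi(a)=T(a)$ for every $a\in(0,1)^n$.
\end{enumerate}
Consequently, $0<M(f)\le H(f)$. For $f_j=\one_{(0,a_j)}$ we have $J_\pi(f)=D_\pi(a)$ and $M(f)=T(a)$.
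\end{proposition}

\begin{proof}
(i) At each continuity point, $f_j(x)-\bar f_j=\int(\one_{\{x<s\}}-s)\,(-df_j)(s)$. Multiply these identities and apply Fubini's theorem.

(ii) The marginal constraints give $0\le\pi(Q(a))\le v(a)/\hat a_{\max}$, so $D_\pi(a)\le T(a)$ by \eqref{eq:corner}. The point $a$ cuts the cube into $2^n$ boxes, and $T(a)$ is the least volume of a box in which an odd number of the inequalities $x_j>a_j$ hold. Therefore
$$
1+T(a)\prod_j\frac{\one_{\{x_j<a_j\}}-a_j}{a_j(1-a_j)}
$$
is nonnegative. It is the density of a plan with $D_\pi(a)=T(a)$.

Finally, the plan with density $2$ on the even points has $D_\pi=v>0$ on $(0,1)^n$. Thus $M(f)>0$.
\end{proof}

\begin{remark}
By the Cauchy--Schwarz inequality and the independence of $x_2,\dots,x_n$, every plan satisfies $|\int\prod_jg_j(x_j)\,d\pi|\le\prod_j\|g_j\|_{L^2}$. So $J_\pi(f)$ and $M(f)$ are continuous in $f\in(L^2)^n$. The guarantees therefore do not change if we admit all nondegenerate marginals with finite variance, or only smooth strictly decreasing $f_j$.
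\end{remark}

\section{Guarantee of a Single Plan}\label{sec:single}

\subsection{Lower Bound for the Sierpiński Plan}

We use the reflections and the self-similarity on which the proofs in \cite{GKZ19,GK} rest. Here they are applied to the plan only, so the cost need not share them.

\begin{lemma}\label{lem:sigma}
If $a$ is odd, then $\sigma(Q(a))=0$. If $a$ is even, then $D_\sigma(a)=D_\sigma(\hat a)$. Moreover, $D_\sigma\ge v$ on $[0,1]^n$.
\end{lemma}

\begin{proof}
The first claim holds because the first digits have even sum. The map $x\mapsto1-x$ complements all digits, so $\sigma$ is invariant under reflection of an even number of coordinates. This gives the second claim. Conditioning on the first digits, we obtain
\begin{equation}\label{eq:selfsim}
\sigma([0,a))=2^{1-n}\sigma([0,2a)),\qquad a\in[0,\tfrac12]^n .
\end{equation}
Thus $D_\sigma(a)=v(a)+2^{1-n}D_\sigma(2\hat a)$ at even points, while $D_\sigma(a)=v(a)$ at odd points. It follows that $\inf D_\sigma\ge\min(0,2^{1-n}\inf D_\sigma)$, and hence $D_\sigma\ge0$. The same two identities now give $D_\sigma\ge v$.
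\end{proof}

\begin{proposition}\label{prop:sigma}
$D_\sigma\ge\kappa_nT$ on $(0,1)^n$.
\end{proposition}

\begin{proof}
At odd points $D_\sigma=T$. By Lemma~\ref{lem:sigma} it remains to consider $a\in(0,1/2]^n$. Choose an integer $k\ge1$ and $r\in[0,1)$ such that $b:=2^ka$ has greatest coordinate $1/(1+r)$. Then $\hat b_j/b_j=\min(1,1/b_j-1)\ge r$ for every $j$. By \eqref{eq:selfsim} and Lemma~\ref{lem:sigma},
$$
\frac{\sigma([0,a))}{v(a)}=2^k\,\frac{\sigma([0,b))}{\prod_jb_j}\ge2^k\Bigl(1+\prod_j\frac{\hat b_j}{b_j}\Bigr)\ge2^k(1+r^n).
$$
Since $T(a)=v(a)\bigl(2^k(1+r)-1\bigr)$, we get
\begin{equation}\label{eq:loss}
T(a)-D_\sigma(a)\le2^kv(a)(r-r^n).
\end{equation}
Therefore
$$
\frac{D_\sigma(a)}{T(a)}\ge1-\frac{r-r^n}{1+r-2^{-k}}\ge1-\frac{r-r^n}{r+1/2}=\frac{1+2r^n}{1+2r}\ge\kappa_n .
$$
\end{proof}

\subsection{Upper Bound for an Arbitrary Plan}

In dimension three, the pointwise supremum of the distribution functions assigns negative volume to $[1/3,2/3]^3$; see \cite[Lemma 3.6]{KST}. We measure this obstruction on every central cube $[c,1-c]^n$ with $1/4<c<1/2$.

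\begin{proposition}\label{prop:any}
Let $\ell$ be the largest odd integer not exceeding $n$. Let $0<r<1$ and $c:=1/(2+2r)$. For every plan $\pi$ there is an even point $a\in\{c,1-c\}^n$ with
$$
D_\pi(a)\le c^n(1+2r^\ell),\qquad T(a)=c^n(1+2r).
$$
\end{proposition}

\begin{proof}
The formula for $T$ holds at all $2^{n-1}$ even points of $\{c,1-c\}^n$. Their boxes $Q(a)$ are disjoint and lie in $\{x:\hat x_{\max}<c\}$. The image of $\pi$ under $x\mapsto2\hat x$ is again a plan. Put $p:=2c>1/2$, so that $1-p=pr$. Proposition~\ref{prop:basic}(ii), applied to this image, gives
$$
\pi(\hat x_{\max}<c)\le p^n+T(p,\dots,p)=p^n(1+r^\ell).
$$
Indeed, $T(p,\dots,p)$ equals $(1-p)^n$ for odd $n$ and $p(1-p)^{n-1}$ for even $n$. Hence one of the boxes has mass at most $2c^n(1+r^\ell)$, and \eqref{eq:corner} completes the proof.
\end{proof}

For odd $n$ the two bounds coincide.

\begin{theorem}\label{th:single}
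For every $n\ge3$ and every $f\in\cF^n$,
\begin{equation}\label{eq:sandwich}
\kappa_nH(f)\le J_\sigma(f)\le M(f)\le H(f).
\end{equation}
If $n$ is odd, then
$$
\max_\pi R(\pi)=R(\sigma)=R_=(\sigma)=\kappa_n .
$$
If $n$ is even, then $\kappa_n\le R(\sigma)\le\sup_\pi R(\pi)\le\kappa_{n-1}$. Moreover, $\kappa_n>1/3$ and $\kappa_n\to1/3$.
\end{theorem}

\begin{proof}
Integrating Proposition~\ref{prop:sigma} against $m_f$ gives \eqref{eq:sandwich}, and hence $R(\sigma)\ge\kappa_n$.

The minimum defining $\kappa_\ell$ is attained at some $r\in(0,1)$. Apply Proposition~\ref{prop:any} with this $r$ and take $f_j=\one_{(0,a_j)}$. This gives $R(\pi)\le\kappa_\ell$ for every $\pi$. For $\pi=\sigma$, Lemma~\ref{lem:sigma} allows us to take $a=(c,\dots,c)$, so $R_=(\sigma)\le\kappa_\ell$ as well.

Finally, $3(1+2r^n)>1+2r$ on $[0,1]$, and $\limsup_n\kappa_n\le1/(1+2r)$ for each $r<1$.
\end{proof}

\begin{example}
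For $n=3$ the minimum in \eqref{eq:constants} is attained at the root $r\approx0.4554$ of $4r^3+3r^2=1$, and $\kappa_3=3r^2\approx0.6222$. Thus three Bernoulli variables with parameter $c\approx0.3435$ form a worst case for the Sierpiński plan.
\end{example}

The Sierpiński plan also minimizes the worst additive loss.

\begin{corollary}
Let $n=3$. If the functions $f_j\in\cF$ take values in $[0,1]$, then $M(f)-J_\sigma(f)\le1/32$. No plan satisfies this with a smaller constant.
\end{corollary}

\begin{proof}
In \eqref{eq:loss} we have $v(a)\le2^{-3k}(1+r)^{-3}$. Hence
$$
T(a)-D_\sigma(a)\le\frac{r(1-r)}{4(1+r)^2}\le\frac1{32},
$$
where the last inequality is equivalent to $(3r-1)^2\ge0$. Integrate against $m_f$, whose mass is at most one. Conversely, Proposition~\ref{prop:any} with $r=1/3$ and $c=3/8$ gives a point where $T-D_\pi\ge2c^3(r-r^3)=1/32$.
\end{proof}

\section{Guarantee of a Finite Family of Plans}\label{sec:finite}

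From now on $n=3$. A finite family can approximate every plan uniformly. However, $T$ vanishes on the boundary of the cube, so uniform approximation does not control the relative error there. We will see that the unavoidable loss comes from the four even vertices.

The \emph{copy} of a plan $\pi$ in $[0,p]^3$ is $p^2$ times its image under $x\mapsto px$. Its two-dimensional marginals are the Lebesgue measure on $[0,p]^2$.

\subsection{Plans near a Vertex}

We begin with an analogue for measures of Evans' embedding theorem for partial Latin squares \cite{Evans}.

\begin{lemma}\label{lem:complete}
Let $0<p\le1/2$, and let $\gamma$ be a nonnegative measure on $[0,p]^3$ whose two-dimensional marginals are at most $\lambda^2$. Then $\gamma$ is the restriction of a plan to $[0,p]^3$.
\end{lemma}

\begin{proof}
Let $q:=1-p$, and let $1-h_{ij}$ be the density of the $(i,j)$-marginal of $\gamma$ on $[0,p]^2$. The function $h_i:=\int_0^ph_{ij}\,dx_j$ does not depend on $j$, and the number $h:=\int_0^ph_i\,dx_i$ does not depend on $i$. Extend $\gamma$ by the density
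$$
\begin{cases}
h_{ij}(x_i,x_j)/q,&\text{if only }x_i,x_j\text{ lie in }[0,p],\\
(q-h_i(x_i))/q^2,&\text{if only }x_i\text{ lies in }[0,p],\\
(q^2-pq+h)/q^3,&\text{if no coordinate lies in }[0,p].
\end{cases}
$$
It is nonnegative because $0\le h_i\le p\le q$. According as two, one or none of $x_i,x_j$ lie in $[0,p]$, the $(i,j)$-marginal of the extension has density
$$
(1-h_{ij})+h_{ij},\qquad \frac{h_i}q+\frac{q-h_i}q,\qquad \frac{pq-h}{q^2}+\frac{q^2-pq+h}{q^2}.
$$
Each of these equals $1$.
\end{proof}

By this lemma, the bound $\pi([0,p)^3)\le p^2$ can be attained for any given $p\le1/2$. On logarithmic average over a long range of $p$, however, no plan attains more than about $\tau p^2$.

\begin{proposition}\label{prop:log}
For every plan $\pi$ and all $0<\alpha<\beta\le1$,
$$
\int_\alpha^\beta\frac{\pi([0,p)^3)}{p^2}\,\frac{dp}p\le\tau\log\frac\beta\alpha+3 .
$$
\end{proposition}

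\begin{proof}
Put $L:=\log(\beta/\alpha)$ and $\psi(t):=\int_\alpha^\beta\one_{\{t<p\}}p^{-3}\,dp$. Let $y\le z$ be the two greatest coordinates of a point $x$. The left-hand side equals $\int\psi(z)\,d\pi$. We bound $\psi(z)$ by a sum of functions of two variables:
\begin{align*}
4\psi(z)&\le\psi(y)+2\psi(z)+\bigl(2\psi(z)-\psi(y)\bigr)_+\\
&\le\sum_{i<j}\Bigl[\psi(x_i\vee x_j)+\bigl(2\psi(x_i\vee x_j)-\psi(x_i\wedge x_j)\bigr)_+\Bigr].
\end{align*}
Since $\pi(x_i\vee x_j<p)=p^2$, integration gives
$$
4\int\psi(z)\,d\pi\le3L+6\iint_{0<s<t<1}\bigl(2\psi(t)-\psi(s)\bigr)_+\,ds\,dt .
$$
The last integrand vanishes for $t\ge\beta$. It never exceeds $\alpha^{-2}$, so the region $t\le2\alpha$ contributes at most $2$. For $2\alpha<t<\beta$ we have
$$
2\psi(t)-\psi(s)\le t^{-2}-\tfrac12(s\vee\alpha)^{-2},
$$
which is positive only if $s>t/\sqrt2$. For such $t$ the integral in $s$ is thus at most
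$$
\int_{t/\sqrt2}^t\bigl(t^{-2}-\tfrac12s^{-2}\bigr)\,ds=\frac{3/2-\sqrt2}{t}.
$$
Altogether, $4\int\psi(z)\,d\pi\le3L+12+(9-6\sqrt2)L=4\tau L+12$.
\end{proof}

The equality case of this proof suggests how to attain $\tau$. The two greatest coordinates should have ratio below $\sqrt2$, and the other two pairs should have ratio above $\sqrt2$. We construct such a measure and check that it works for all boxes, not only for cubes.

\begin{proposition}\label{prop:omega}
There is a plan $\omega$ such that, for all $a,b,c\in(0,1/2]$,
$$
\omega\bigl([0,a)\times[0,b)\times[0,c)\bigr)\ge\tau\min(ab,bc,ca).
$$
\end{proposition}

\begin{proof}
For $1<t<\sqrt2$ and $x,y>0$ put
$$
\varphi_t(x,y):=\sum_{k\ge0}(-1/t)^k\,\one_{\{\sqrt2\,t^kx\le y\}},\qquad w(t):=\sqrt2\,(1+t^{-2}).
$$
Then $\int_1^{\sqrt2}w\,dt=1$. The function $\varphi_t$ is nonnegative, being a partial sum of an alternating geometric series. It satisfies $\varphi_t(x,y/t)=\varphi_t(tx,y)$ and
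\begin{equation}\label{eq:phi}
\varphi_t(x,y)+t^{-1}\varphi_t(x,y/t)=\one_{\{\sqrt2\,x\le y\}} .
\end{equation}
Integrating over $0<x<a$ gives
$$
\int_0^a\varphi_t(x,y)\,dx+t^{-2}\int_0^{ta}\varphi_t(x,y)\,dx=\min(a,y/\sqrt2).
$$
In particular,
\begin{equation}\label{eq:phiint}
w(t)\int_0^a\varphi_t(x,y)\,dx\le\sqrt2\,a,\qquad w(t)\int_0^\infty\varphi_t(x,y)\,dx=y .
\end{equation}

Let $\gamma$ be the image of $w(t)\varphi_t(x,y)\,dx\,dy\,dt$ under $(x,y,t)\mapsto(x,y,ty)$. It is concentrated on $\{\sqrt2\,x\le y<z<\sqrt2\,y\}$. By \eqref{eq:phiint}, its $(y,z)$-marginal is $y\,dy\,dt=dy\,dz$ on $\{y<z<\sqrt2\,y\}$. Its other two marginals have densities $\int w(t)\varphi_t(x,s)\,dt$ and $\int w(t)t^{-1}\varphi_t(x,s/t)\,dt$ at $(x,s)$. By \eqref{eq:phi}, these add up to $\one_{\{\sqrt2\,x\le s\}}$.

So the three marginals of $\gamma$ add up to the Lebesgue measure above the diagonal of $(0,\infty)^2$. Let $\Gamma$ be the sum of the six images of $\gamma$ under permutations of the coordinates. Then every two-dimensional marginal of $\Gamma$ is the Lebesgue measure on $(0,\infty)^2$. By Lemma~\ref{lem:complete}, some plan $\omega$ coincides with $\Gamma$ on $[0,1/2]^3$.

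By symmetry, let $a\le b\le c$. It suffices to show that
\begin{equation}\label{eq:deficit}
\Gamma(x<a,\ y<b,\ z\ge b)\le(1-\tau)ab,\qquad\text{where }1-\tau=\frac{(\sqrt2-1)^2}{\sqrt2}.
\end{equation}
On this set $z$ is the greatest coordinate, so only two permutations contribute. The left-hand side equals $A(a)+B(a)$, where
$$
A(a):=\gamma(x<a,\ y<b\le z),\qquad
B(a):=\gamma(y<a,\ z\ge b)=\frac{(\sqrt2\,a-b)_+^2}{2\sqrt2}.
$$
By \eqref{eq:phiint},
$$
A(a)\le\sqrt2\,a\int_1^{\sqrt2}\Bigl(b-\frac bt\Bigr)dt\le\sqrt2\,ab\int_1^{\sqrt2}(t-1)\,dt=(1-\tau)ab .
$$
This proves \eqref{eq:deficit} for $a\le b/\sqrt2$, where $B(a)=0$. For $b/\sqrt2\le a\le b$, the condition $x<a$ in the definition of $A$ is automatic, so $A(a)=B(b)=(1-\tau)b^2/2$. On this interval $A+B$ is therefore convex and satisfies \eqref{eq:deficit} at both endpoints. Hence it satisfies \eqref{eq:deficit} throughout.
\end{proof}

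\subsection{A Cost That Defeats a Given Family}

We place the jumps of the cost at many random, widely separated scales. A plan chosen afterwards can be exact at all of them. A plan chosen beforehand is limited by Proposition~\ref{prop:log}.

\begin{theorem}\label{th:upper}
Every finite family $\cL$ of plans on $[0,1]^3$ satisfies $R_=(\cL)\le\tau$. The functions witnessing this can be taken to be step functions.
\end{theorem}

\begin{proof}
Fix a large $L$ and an integer $N>|\cL|L^2$. Let $p_1,\dots,p_N$ be independent, with $\log(1/p_k)$ uniform on $[(2k-1)L,2kL]$, and put $p_0:=1$. Then $p_k/p_{k-1}\le e^{-L}\le1/2$. Define
$$
f_1=f_2=f_3:=\sum_{k=1}^Np_k^{-2/3}\,\one_{(0,p_k)},\qquad
\xi_k(\pi):=\frac{\pi([0,p_k)^3)}{p_k^2}\in[0,1].
$$
By Proposition~\ref{prop:basic}(i),
$$
J_\pi(f)=\sum_{k_1,k_2,k_3}(p_{k_1}p_{k_2}p_{k_3})^{-2/3}D_\pi(p_{k_1},p_{k_2},p_{k_3}).
$$
The term with all indices equal to $k$ is $\xi_k(\pi)-p_k$. Any other term has indices $k,k+i,k+j$ in some order, with $i,j\ge0$ and $i+j>0$. For it $|D_\pi|\le p_{k+i}p_{k+j}$, so its absolute value is at most
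$$
\bigl(p_{k+i}p_{k+j}/p_k^2\bigr)^{1/3}\le e^{-L(i+j)/3}.
$$
Thus, for every plan and every outcome of the $p_k$,
\begin{equation}\label{eq:diag}
\Bigl|J_\pi(f)-\sum_{k=1}^N\xi_k(\pi)\Bigr|\le N\rho_L,\qquad
\rho_L:=e^{-L}+3\bigl((1-e^{-L/3})^{-2}-1\bigr).
\end{equation}

For a fixed $\pi$, the variables $\xi_k(\pi)$ are independent, and their means are at most $\tau+3/L$ by Proposition~\ref{prop:log}. By Chebyshev's inequality, their sum exceeds $N(\tau+4/L)$ with probability at most $L^2/N<1/|\cL|$. Hence we can fix an outcome for which
$$
J_\pi(f)\le N(\tau+4/L+\rho_L)\qquad\text{for all }\pi\in\cL .
$$

For this outcome, start with $\pi_N:=\lambda^3$. Given $\pi_k$, use Lemma~\ref{lem:complete} to extend its copy in $[0,p_k/p_{k-1}]^3$ to a plan $\pi_{k-1}$. The restriction of $\pi_0$ to $[0,p_k]^3$ is then the copy of $\pi_k$, so $\xi_k(\pi_0)=1$ for every $k$. By \eqref{eq:diag}, $M(f)\ge N(1-\rho_L)$. Therefore
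$$
R_=(\cL)\le\frac{\tau+4/L+\rho_L}{1-\rho_L},
$$
and the right-hand side tends to $\tau$ as $L\to\infty$.
\end{proof}

\subsection{Construction of Nearly Extremal Families}

We glue together three measures: a discretization of a given plan in the interior, the Sierpiński plan along the boundary, and $\omega$ at the even vertices.

\begin{lemma}\label{lem:glue}
Let $\eps,\delta\in(0,1/2]$. There are $\delta'\in(0,\delta)$ and a finite family $\cL$ of plans such that, for every plan $\pi$, some $\pi'\in\cL$ satisfies the following on $(0,1)^3$:
\begin{enumerate}
\item[(a)] $D_{\pi'}(a)\ge D_\pi(a)-\eps T(a)$ if $\hat a_{\min}\ge\delta$;
\item[(b)] $D_{\pi'}(a)\ge(\tau-\eps)T(a)$ if $\hat a_{\min}<\delta'$ and no $\hat a_j$ lies in $[\delta',\delta)$;
\item[(c)] $D_{\pi'}(a)\ge D_\pi(a)-4T(a)$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta:=\eps\delta^3/20$. Let $K$ be a power of two with $10/K\le(\eta/2)^3$, and put $\theta:=K^{-2}$ and $\delta':=\theta/2$. Write $Z_s:=\{x:\hat x_{\min}<s\}$ for the boundary layer of width $s$.

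\smallskip
\emph{Step 1: a bounded density near the boundary.}
Let $\gamma$ be the restriction of $\pi$ to $Z_\eta$. Its mass $g$ is at most $6\eta$. Let $g_{ij}$ and $g_i$ be the densities of its two- and one-dimensional marginals, which take values in $[0,1]$. Put
$$
h:=(g_{12}-g_1)+(g_{23}-g_2)+(g_{13}-g_3)+g .
$$
Integration in one variable shows that the signed measure $h\lambda^3$ has the same two-dimensional marginals as $\gamma$ (compare \cite[Section 3.2]{GKZ22}).

If $\hat x_i<\eta$, then $g_{ij}=g_i=1$. Otherwise $g_i\le4\eta$, because $x_i$ is independent of each of the other two coordinates under $\pi$. Hence $-12\eta\le h\le3+6\eta$ almost everywhere, and
$$
\pi_1:=\frac{\pi-\gamma+(h+12\eta)\lambda^3}{1+12\eta}
$$
is a plan. Both $\pi$ and $\pi_1$ dominate $(\pi-\gamma)/(1+12\eta)$, whose mass is at least $1-18\eta$. We obtain
\begin{equation}\label{eq:step1}
\pi_1\le(\pi-\gamma)+3\lambda^3,\qquad |D_{\pi_1}-D_\pi|\le18\eta .
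\end{equation}

\smallskip
\emph{Step 2: discretization.}
Divide the cube into $K^3$ cells of side $1/K$. Consider the laws of the integer part $\lfloor Kx\rfloor$ under all plans $\pi_1$ arising in Step~1. They form a bounded set in a finite-dimensional space. Choose a finite subset $\mathcal Q$ of this set which is $1/K$-dense in total variation. Every $q\in\mathcal Q$ has uniform two-dimensional marginals. By \eqref{eq:step1}, it gives mass at most $3K^{-3}$ to each cell contained in $Z_\eta$. For our plan $\pi$, take $q\in\mathcal Q$ within $1/K$ of the law induced by $\pi_1$.

Let $S$ have law $\sigma$, and let $U$ be the coordinatewise fractional part of $KS$. Since $K$ is a power of two, $U$ has law $\sigma$ and is independent of $\lfloor KS\rfloor$. Let $I$ have law $q$ and be independent of $S$. The law $\pi_q$ of $(I+U)/K$ is a plan. Rounding $a$ down to the grid decreases the mass of $[0,a)$ by between $0$ and $3/K$ for any plan. Hence $|D_{\pi_q}-D_{\pi_1}|\le4/K$.

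\smallskip
\emph{Step 3: the Sierpiński plan along the boundary.}
Let $\pi_2$ be the law of
$$
X:=\begin{cases}S,&\hat U_{\min}<1/K,\\ (I+U)/K,&\text{otherwise}.\end{cases}
$$
The fractional part of $KX$ is $U$. Given $U$, its integer part has uniform two-dimensional marginals. So $\pi_2$ is a plan, as in the generalized direct product of Latin squares. The first case has probability at most $6/K$, and it occurs whenever $X$ or $S$ lies in $Z_\theta$. Therefore
\begin{equation}\label{eq:step3}
\pi_2\le\pi_q+\sigma,\qquad \pi_2=\sigma\ \text{ on }Z_\theta,\qquad |D_{\pi_2}-D_{\pi_1}|\le10/K .
\end{equation}

\smallskip
\emph{Step 4: the plan $\omega$ at the even vertices.}
On $[0,\theta]^3$ the plan $\pi_2$ is the copy of $\sigma$. Replace it by the copy of $\omega$, and make the reflected replacement at the other three even vertices. The result is a plan $\pi'$. It depends only on $q$, so these plans form a finite family $\cL$.

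The replacement preserves the two-dimensional marginals within each small cube. Hence it does not change the mass of $Q(a)$ if $\hat a_{\max}\ge\theta$. If $a$ is odd, then $Q(a)$ misses the four cubes. In both cases $D_{\pi'}(a)=D_{\pi_2}(a)$.

\smallskip
\emph{Proof of (a).}
By \eqref{eq:step1} and \eqref{eq:step3},
$$
|D_{\pi'}(a)-D_\pi(a)|\le18\eta+10/K\le\eps\delta^3\le\eps v(a)\le\eps T(a).
$$

\smallskip
\emph{Proof of (b).}
Here $Q(a)\subset Z_\theta$. If $a$ is odd, then $D_{\pi'}(a)=D_\sigma(a)=T(a)$. Let $a$ be even, and let $b_1\le b_2\le b_3$ be the numbers $\hat a_j$ in increasing order. Then $T(a)=b_1b_2(1-b_3)$. If $b_3<\delta'$, Proposition~\ref{prop:omega} gives
$$
D_{\pi'}(a)\ge b_1b_2(\tau-b_3)\ge(\tau-\eps)T(a).
$$
Otherwise $b_3\ge\delta$, so $D_{\pi'}(a)=D_\sigma(a)$ and
$$
T(a)-D_{\pi'}(a)=\lambda^2(x<b_1,\ y<b_2,\ x\oplus y\ge b_3).
$$
Recall that $x\oplus y\le x+y$. If $b_2\le\delta/2$, this set is empty. If $b_2>\delta/2$, we use that $b_3-b_1<y<b_2$ on it. Its area is then at most
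$$
b_1^2\le\frac{2\delta'}\delta\,b_1b_2\le\frac{4\delta'}\delta\,T(a)\le\frac{T(a)}{10}\le(1-\tau)T(a).
$$

\smallskip
\emph{Proof of (c).}
If $a$ is even, then $D_{\pi'}(a)\ge-v(a)\ge-T(a)\ge D_\pi(a)-2T(a)$. Let $a$ be odd and $Q:=Q(a)$. By \eqref{eq:corner}, we must show that $\pi_2(Q)\le\pi(Q)+4v(a)$.

If $\hat a_{\min}\ge\eta/2$, then $10/K\le v(a)$. By \eqref{eq:step3} and \eqref{eq:step1},
$$
\pi_2(Q)\le\pi_1(Q)+v(a)\le\pi(Q)+4v(a).
$$

If $\hat a_{\min}<\eta/2$, every cell meeting $Q$ lies in $Z_\eta$. Define $\pi_u$ like $\pi_q$, but with $I$ uniform on all cells. Since $\sigma(Q)=0$, Step~2 and \eqref{eq:step3} give $\pi_2(Q)\le\pi_q(Q)\le3\pi_u(Q)$. Let $e$ be the fractional part of $Ka$. For uniform $I$, the $I_j$ are independent, and
$$
\mathbb E\bigl[\one_{\{I_j+U_j<Ka_j\}}-a_j\mid U\bigr]=\frac{\one_{\{U_j<e_j\}}-e_j}{K}.
$$
Thus $D_{\pi_u}(a)=K^{-3}D_\sigma(e)\ge0$ by Lemma~\ref{lem:sigma}. By \eqref{eq:corner}, this means $\pi_u(Q)\le v(a)$. Hence $\pi_2(Q)\le3v(a)$.
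\end{proof}

Only the weak estimate (c) is available when some $\hat a_j$ lies in $[\delta',\delta)$. We therefore prepare many disjoint windows of this kind and use one that the cost hardly charges.

\begin{theorem}\label{th:lower}
For every $\eps\in(0,1/2]$ there is a finite family $\cL$ of plans on $[0,1]^3$ with $R(\cL)\ge\tau-10\eps$. Consequently,
$$
\sup_{\cL\text{ finite}}R(\cL)=\sup_{\cL\text{ finite}}R_=(\cL)=3-\frac3{\sqrt2}.
$$
\end{theorem}

\begin{proof}
Fix an integer $N\ge3/\eps$ and put $\delta_1:=1/2$. For $i=1,\dots,N$, apply Lemma~\ref{lem:glue} with $\delta=\delta_i$ to obtain a number $\delta_{i+1}:=\delta'$ and a family $\cL_i$. Let $\cL:=\bigcup_i\cL_i$.

Take $f\in\cF^3$. Let $W_i$ be the set of points $a$ with some $\hat a_j\in[\delta_{i+1},\delta_i)$. Each point belongs to at most three of these sets. So we can fix $i$ with
$$
\int_{W_i}T\,dm_f\le\frac3NH(f)\le\eps H(f).
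$$
Let $E:=\{a:\hat a_{\min}<\delta_{i+1}\}\setminus W_i$. Its complement is the disjoint union of $W_i$ and $\{a:\hat a_{\min}\ge\delta_i\}$. Put
$$
V:=\sup_\pi\int_{E^c}D_\pi\,dm_f,\qquad V':=\int_ET\,dm_f .
$$
Then $M(f)\le V+V'$. Also $V\ge0$, because $D_{\lambda^3}=0$.

Given a plan $\pi$, take the corresponding $\pi'\in\cL_i$. Use (b) on $E$, (c) on $W_i$, and (a) elsewhere. This gives
$$
J_{\pi'}(f)\ge\int_{E^c}D_\pi\,dm_f+\tau V'-5\eps H(f).
$$
By \eqref{eq:sandwich}, $H(f)\le M(f)/\kappa_3\le2M(f)$. Taking the supremum over $\pi$, we conclude that
$$
\max_{\pi'\in\cL}J_{\pi'}(f)\ge V+\tau V'-10\eps M(f)\ge(\tau-10\eps)M(f).
$$
The last assertion follows from $R\le R_=$ and Theorem~\ref{th:upper}.
\end{proof}

\begin{remark}
The upper bound for an arbitrary single plan in Theorem~\ref{th:single} uses Bernoulli marginals with the two parameters $c$ and $1-c$. For equal marginals and $n=3$, our results give only $\kappa_3\le\sup_\pi R_=(\pi)\le\tau$. We have not determined this number, nor the exact best guarantee for even $n$. We also do not characterize the functions for which $\sigma$ is exactly optimal, which is the other part of the question in \cite{GK}.
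\end{remark}

\end{document}
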